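# Path bounds for Markov chains: from logarithms to iterated logarithms

Claude

*Autonomous unpublished manuscript*

**Summary.** Rosenthal (1996) carried three path bounds, with constants $\eta$, $K$ and $\kappa$, from finite to infinite Markov chains. Suppose the holding probabilities are bounded away from zero. If any of these constants is finite, the bounds give convergence from a state $x$ within $O(N)$ steps, where $N=\log(1/\pi(x))$. On a countably infinite space the constants stay fixed while $N$ is unbounded, so one may ask whether this order is ever attained.

We show that it can be attained for $\eta$ and $\kappa$, but never for Sinclair's constant $K$. Suppose the paths leaving each state have mean length at most $m$; a finite $K$ always supplies such an $m$. If $m<2$, the convergence time is bounded. If $m\ge2$ and $L=\lfloor m\rfloor$, then as $N\to\infty$ with the other parameters fixed, it is at most

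$$\Big(\frac{K}{L(L+1-m)}+o(1)\Big)\frac{N}{\log^{(L-1)}N},$$

where $\log^{(j)}$ is the $j$-fold iterated logarithm. For all $2\le m<K$, a reversible chain attains this bound, including its leading constant.

We also let $K$ grow with $N$. For chains which hold with probability at least $\frac12$, the time to reach distance $\frac14$ is $O\big(N\min(K,(K/\log^*N)^2)\big)$. This order is attained for all large $N$ and all $K\ge600\log^*N$. Hence the classical bound $O(KN)$ has the correct worst-case order precisely when $K$ is at least of order $(\log^*N)^2$.

## 1. Introduction.

A standard way to bound the convergence time of a Markov chain is to join each pair of states by a path, and then to measure how heavily the edges are used (Jerrum and Sinclair, 1989; Diaconis and Stroock, 1991; Sinclair, 1992). The most familiar measure is Sinclair's length-weighted congestion $K$. It bounds the spectral gap below by $1/K$. For a lazy chain started at $x$, this gives convergence in $O(KN)$ steps, with $N=\log(1/\pi(x))$. Rosenthal (1996) extended this bound, and the companion bounds involving $\eta$ and $\kappa$, to countable spaces and to subsets of $\mathbf R^d$ (see also Yuen, 2000).

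That extension suggests a question which is hard to see on a finite space. A single infinite chain has one value of $K$, but it has starting states with $N$ arbitrarily large. How does its convergence time actually grow with $N$? A spectral gap alone permits linear growth, as the geometric birth-death chain shows. We find that a finite $K$ rules linear growth out. The saving is an iterated logarithm, and the number of iterations is determined by the integer part of the mean path length. We obtain the exact worst-case asymptotics, and we determine how large $K$ must be before the saving disappears. The upper bounds apply to finite, countable and continuous spaces, and do not need reversibility.

Earlier work has sharpened the path method by weighting the edges (Kahale, 1997), by using local paths and volume growth (Diaconis and Saloff-Coste, 1996), and by using vertex congestion (Montenegro, 2006). Lau and Liu (2026) characterize constant mixing time for regular graphs by a density condition on small sets. These results all use information other than $K$.

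The closest work we know is that of Tikhomirov and Youssef (2022), who use paths to compare entropy dissipation. Their bound involves the logarithms of the maximal degree, of the smallest positive transition probability, and of $\max\pi/\min\pi$, so it is confined to finite spaces. In their Section 3 they point out that a density can drop by a factor $1/\epsilon$ along two edges while dissipating only order $\log\log(1/\epsilon)$. This is the two-edge case of the tower-shaped profiles behind our Lemma 3 and Section 5.1. For them it is an obstacle to comparison. We show that such profiles are the worst possible, and that they determine the convergence time.

Section 2 sets up notation and recalls the spectral bound. Section 3 treats fixed $K$, and Section 4 treats growing $K$. Section 5 gives three examples: two show that the upper bounds are sharp, and the third deals with $\eta$ and $\kappa$.

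## 2. Preliminary facts about paths.

Let $\mathcal X$ be a countable set or a Borel subset of $\mathbf R^d$. Let $P$ be a Markov kernel on $\mathcal X$ with stationary distribution $\pi$, and put $Q(du,dv)=\pi(du)P(u,dv)$. We assume throughout that

$$P(x,\{x\})\ge a>0,\qquad x\in\mathcal X,$$

and we call $P$ *lazy* if this holds with $a=\frac12$.

The initial distribution $\mu_0$ is assumed to have a density $f_0$ with respect to $\pi$, satisfying

$$\int f_0^2\,d\pi\le e^N. \tag{1}$$

In Rosenthal's notation the left side is $1+\|\mu_0-\pi\|^2_{L^2(1/\pi)}$. For a point mass at an atom $x$, we may take $N=\log(1/\pi(x))$. Let $f_k$ be the density of $\mu_k=\mu_0P^k$, so that $f_{k+1}=P^*f_k$, where $P^*$ is the adjoint in $L^2(\pi)$. For $0<\epsilon<1$, the convergence time is

$$\tau(\epsilon)=\min\{k:\|\mu_k-\pi\|_{\rm var}\le\epsilon\}.$$

We write $\tau_x(\epsilon)$ when $\mu_0=\delta_x$. Logarithms are natural unless a base is shown, and $\log^*N$ is the least $j$ with $\log^{(j)}N\le1$.

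A *path system* is a random finite sequence $\gamma=(v_0,\ldots,v_{|\gamma|})$, with consecutive points distinct, whose two endpoints are independent with law $\pi$. For $K\ge1$, it has *congestion at most $K$* if

$$\mathbf E\Big[|\gamma|\sum_{i<|\gamma|}g(v_i,v_{i+1})\Big]\le K\int g\,dQ\qquad\text{for all measurable }g\ge0. \tag{2}$$

It has *mean length at most $m$* if $\mathbf E[\,|\gamma|\mid v_0]\le m$ almost surely.

On a countable space, a choice of paths $\gamma_{xy}$ gives a path system, with $\gamma_{xx}$ of length zero. Condition (2) then says that $W(u,v)\le KQ(u,v)$ for every directed edge, where

$$W(u,v)=\sum_{\gamma_{xy}\ni(u,v)}|\gamma_{xy}|\,\pi(x)\pi(y). \tag{3}$$

This is Sinclair's condition. For the smooth paths of Rosenthal (1996, Theorem 5), a change of variables gives (2) for any $K\ge\overline K$.

Taking $g(u,v)=\mathbf 1(u\in A,\ u\ne v)$ in (2) gives $\mathbf E[|\gamma|;\,v_0\in A]\le(1-a)K\pi(A)$. Thus

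$$\text{congestion at most }K\text{ implies mean length at most }(1-a)K. \tag{4}$$

We shall use the usual spectral bound in the following form. The treatment of non-reversible chains goes back to Mihail (1989) and Fill (1991).

**Proposition 1.** *Suppose there is a path system with congestion at most $K$.*

*(a) If $\mu_k=\nu+\nu'$ for non-negative measures with $\nu\le A\pi$ and $\nu'(\mathcal X)\le\epsilon/2$, where $A\ge1$, then*

$$\tau(\epsilon)\le k+\Big\lceil\frac Ka\log\frac{\sqrt A}{\epsilon}\Big\rceil.$$

*(b) If $0<\theta\le1$ and $\int f_k^{1+\theta}d\pi\le S$, then*

$$\tau(\epsilon)\le k+\Big\lceil\frac{2K}{a\theta}\log\frac{2S}{\epsilon}\Big\rceil.$$

**Proof.** Let $f\in L^2(\pi)$ be real with mean zero. By Cauchy-Schwarz along the path and (2),

$$\|f\|^2=\tfrac12\mathbf E\big(f(v_0)-f(v_{|\gamma|})\big)^2\le K\langle f,(I-P)f\rangle.$$

Expanding the inequality $\|(P-aI)f\|^2\le(1-a)^2\|f\|^2$ gives

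$$\|Pf\|^2\le\|f\|^2-2a\langle f,(I-P)f\rangle\le(1-2a/K)\|f\|^2.$$

So $P$ and $P^*$ have norm at most $e^{-a/K}$ on functions of mean zero. The centered density of $\nu$ has norm at most $\sqrt A$, whence

$$\|\mu_{k+t}-\pi\|_{\rm var}\le\tfrac\epsilon2+\tfrac12\sqrt A\,e^{-at/K}.$$

This proves (a). For (b), note that $S\ge1$, and put $A=(2S/\epsilon)^{1/\theta}$. Then $\mu_k(f_k>A)\le SA^{-\theta}=\epsilon/2$, so (a) applies. ∎

With $k=0$, $\theta=1$ and $S=e^N$, part (b) is the classical bound $O(KN)$.

## 3. Paths with fixed congestion.

Our first result is the following.

**Theorem 2.** *Fix $a$, $K$, $m$ and $\epsilon$. Let $P$ have holding probabilities at least $a$, and a path system with congestion at most $K$ and mean length at most $m$. Let $\mu_0$ satisfy (1).*

*(a) If $m<2$, then $\tau(\epsilon)$ is bounded by a constant depending only on $a,K,m,\epsilon$.*

*(b) If $m\ge2$ and $L=\lfloor m\rfloor$, then*

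$$\tau(\epsilon)\le\Big(\frac{K}{L(L+1-m)}+o(1)\Big)\frac{N}{\log^{(L-1)}N}\qquad\text{as }N\to\infty,$$

*uniformly over all such $P$ and $\mu_0$.*

The proof of (b) follows a moment of $f_k$ of order slightly above one. Let $0<\theta\le1$ and $p=1+\theta$, and set

$$S_k=\int f_k^p\,d\pi,\qquad B(s,t)=s^p-p\,s\,t^\theta+\theta\,t^p\quad(s,t\ge0).$$

By Jensen's inequality under $\mu_0$, and (1), we have $S_0\le e^{\theta N}$. The quantity $B(s,t)$ is the height of the convex function $s^p$ above its tangent at $t$, so it is non-negative. Since $\int f_k(u)f_{k+1}(v)^\theta\,Q(du,dv)=S_{k+1}$, we have

$$S_k-S_{k+1}=\int B\big(f_k(u),f_{k+1}(v)\big)\,Q(du,dv). \tag{5}$$

In particular $S_k$ is non-increasing.

Call a non-negative sequence $(s_0,\ldots,s_j)$ *steep* if $s_0>0$ and $s_j\le e^{-1/\theta}s_0$. We say that it has $j$ steps, and that its *cost* is $\sum_{i<j}B(s_i,s_{i+1})$. The iterated logarithms come from the next lemma.

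**Lemma 3.** *(a) A steep sequence with one step has cost at least $(\frac12-\theta)s_0^p$.*

*(b) For each $0<\delta<1$ there is $w_\delta\ge1$, depending only on $\delta$, with the following property. If $j\ge2$, and $w=\log^{(j-1)}(1/\theta)$ is defined and at least $w_\delta$, then every steep sequence with at most $j$ steps has cost at least $(1-\delta)\,\theta w\,s_0^p$.*

**Proof.** If $h\ge0$ and $t\le se^{-h}$, then

$$B(s,t)\ \ge\ s^p\big(1-e^{-\theta h}-\theta\big)\ \ge\ \theta s^p\Big(\frac h{1+\theta h}-1\Big). \tag{6}$$

Taking $h=1/\theta$ proves (a).

For (b), we may assume by homogeneity that $s_0=1$. By repeating the last term, we may also assume that there are exactly $j$ steps. Put $w_1=w$ and $w_{i+1}=e^{w_i}$, so that $w_j=1/\theta$. Let $c=1-\delta/2$, and let $i\ge1$ be the first index with $s_i\le e^{-cw_i}$. Steepness ensures that such an index exists.

If $i=1$, then (6) and $\theta\le e^{-w}$ give

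$$B(s_0,s_1)\ge\theta\Big(\frac{cw}{1+we^{-w}}-1\Big).$$

This is at least $(1-\delta)\theta w$ when $w_\delta$ is large enough.

If $i\ge2$, put $u=w_{i-1}\ge w$, and note that $\theta e^u\le1$. We have $s_{i-1}>e^{-cu}$, so $s_{i-1}^p\ge e^{-cu-1}$. Also $c(e^u-u)\ge e^u/4$, so (6) applies to $(s_{i-1},s_i)$ with $h=e^u/4$. For $w_\delta$ large enough, this gives

$$B(s_{i-1},s_i)\ \ge\ \theta\,e^{-cu-1}\big(e^u/5-1\big)\ \ge\ \theta u\ \ge\ \theta w,$$

where the middle inequality uses $c<1$. ∎

We apply the lemma to the densities seen by someone who walks along $\gamma$, one edge per unit of time. Thus let

$$\sigma_t=\big(f_t(v_0),\,f_{t+1}(v_1),\,\ldots,\,f_{t+|\gamma|}(v_{|\gamma|})\big),$$

and let $C_t$ be the cost of $\sigma_t$.

Let $J,n\ge1$ be integers and let $g_r\ge0$ be measurable functions. Applying (2) to the sum of the $g_r$ gives

$$\sum_{t=k}^{k+n-1}\mathbf E\Big[|\gamma|\sum_{i<|\gamma|}g_{t+i}(v_i,v_{i+1});\ |\gamma|\le J\Big]\le K\sum_{r=k}^{k+n+J-1}\int g_r\,dQ. \tag{7}$$

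**Lemma 4.** *Suppose the congestion is at most $K$. Fix $0<\delta<1$ and an integer $J\ge1$, and put $S^*=e(J+1)/\delta^2$. There are sets $X_t,Y_t\subseteq\mathcal X$ such that the following hold, where*

$$G_t=\{v_0\in X_t,\ v_{|\gamma|}\in Y_t,\ |\gamma|\le J\}.$$

*(a) We have $\pi(Y_t)\ge1-\delta$. If $S_t\ge S^*$, then $\int_{X_t}f_t^p\,d\pi\ge(1-\delta)S_t$.*

*(b) On $G_t$, we have $|\gamma|\ge1$ and $\sigma_t$ is steep.*

*(c) For all $k\ge0$ and $n\ge1$,*

$$\sum_{t=k}^{k+n-1}\mathbf E\big[|\gamma|\,C_t;\,G_t\big]\le K(S_k-S_{k+n+J}).$$

**Proof.** Let $M=(J+1)/\delta$, and set

$$X_t=\{f_t\ge Me^{1/\theta}\},\qquad Y_t=\Big\{\max_{0\le i\le J}f_{t+i}\le M\Big\}.$$

Markov's inequality gives $\pi(Y_t)\ge1-\delta$. The integral of $f_t^p$ off $X_t$ is at most $eM^\theta\le\delta S^*$. This proves (a). Part (b) follows from the definitions, since $X_t$ and $Y_t$ are disjoint. For (c), use (7) with $g_r(u,v)=B(f_r(u),f_{r+1}(v))$, and sum (5) over $r$. ∎

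**Proof of Theorem 2.** For (a), let $s(x,y)$ be the conditional probability that $|\gamma|\le1$, given that the endpoints are $x$ and $y$. By Markov's inequality, $\int s(x,y)\pi(dy)\ge1-m/2$ for almost every $x$. The measure $s(x,y)\pi(dx)\pi(dy)$ is at most $KQ$ off the diagonal, by (2), and at most $Q/a$ on the diagonal.

Hence, for almost every $x$, we can write $P=P_1+P_2$ with

$$P_1(x,dy)=\frac aK\,s(x,y)\,\pi(dy),\qquad P_2\ge0,\qquad P_2(x,\mathcal X)\le1-c,$$

where $c=(a/K)(1-m/2)>0$. Now

$$\mu_k=\mu_0P_2^k+\sum_{i<k}\mu_0P_2^iP_1P^{k-1-i}.$$

The first term has mass at most $(1-c)^k$. The sum is at most $\sum_i(1-c)^i\pi\le\pi/c$. Part (a) now follows from Proposition 1(a).

For (b), fix an integer $n\ge1$, and fix $\delta>0$ small enough that

$$\rho=(L+1)(1-\delta)-m>0.$$

Take

$$\theta=\frac{(\log N)^2}{N},\qquad w=\log^{(L-1)}(1/\theta).$$

Then $w\sim\log^{(L-1)}N$ and $\theta w\to0$. We use Lemma 4 with $J=L$.

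For all large $N$, we have on $G_t$ that

$$|\gamma|\,C_t\ \ge\ (1-\delta)\,\theta w\,L\,(L+1-|\gamma|)\,f_t(v_0)^p. \tag{8}$$

For $|\gamma|=L$ this is Lemma 3(b). For $2\le|\gamma|<L$ it follows from Lemma 3(b) with $j=|\gamma|$, since $\log^{(j-1)}(1/\theta)\ge e^w\ge L^2w$. For $|\gamma|=1$ it follows from Lemma 3(a), since $\theta w\to0$.

The factor $L+1-|\gamma|$ is non-positive when $|\gamma|>L$, and the endpoints are independent. So on $\{v_0\in X_t\}$,

$$\mathbf E\big[(L+1-|\gamma|)\mathbf 1_{G_t}\mid v_0\big]\ \ge\ \mathbf E\big[(L+1-|\gamma|)\mathbf 1(v_{|\gamma|}\in Y_t)\mid v_0\big]\ \ge\ (L+1)\pi(Y_t)-m\ \ge\ \rho.$$

Combining this with (8) and Lemma 4(a), we find that whenever $S_t\ge S^*$,

$$\mathbf E\big[|\gamma|\,C_t;\,G_t\big]\ge K\lambda S_t,\qquad\text{where }\lambda=\frac{(1-\delta)^2L\rho\,\theta w}{K}.$$

By Lemma 4(c) and the monotonicity of $S_t$,

$$S_k\ge(1+n\lambda)\,S_{k+n+L}\qquad\text{whenever }S_{k+n+L}\ge S^*.$$

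Since $S_0\le e^{\theta N}$ and $S^*>1$, it follows that $S_k<S^*$ at time

$$k=(n+L)\Big\lceil\frac{\theta N}{\log(1+n\lambda)}\Big\rceil=(1+o(1))\,\frac{n+L}{n}\,\frac{K}{(1-\delta)^2L\rho}\,\frac Nw.$$

By Proposition 1(b), a further $O(1/\theta)=o(N/w)$ steps bring the distance down to $\epsilon$. None of these error terms depends on the particular chain or initial distribution. Since $n$ can be taken arbitrarily large and $\delta$ arbitrarily small, the theorem follows. ∎

Using (4), we obtain a statement in terms of $K$ and $a$ alone.

**Corollary 5.** *Let $P$ be an irreducible chain on a countably infinite space, with stationary distribution $\pi$ and holding probabilities at least $a>0$. If it has a path system with finite congestion $K$, then for each $\epsilon$,*

$$\tau_x(\epsilon)=o\big(\log(1/\pi(x))\big)\qquad\text{as }\pi(x)\to0.$$

*More precisely, let $L=\lfloor(1-a)K\rfloor$. If $L\le1$, the chain is uniformly ergodic. If $L\ge2$, then*

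$$\tau_x(\epsilon)=O\Big(\frac{\log(1/\pi(x))}{\log^{(L)}(1/\pi(x))}\Big).$$

**Remarks.**

1. For lazy chains, $K<4$ gives bounded convergence time, $K<6$ gives $O(N/\log N)$, $K<8$ gives $O(N/\log\log N)$, and so on. Section 5.1 shows that every one of these thresholds is exact.
2. The paths need not be unfolding in Rosenthal's sense. That is, we do not require $\mathcal X$ to be an increasing union of finite sets, each containing the paths between its points. All the paths in Section 5 are deterministic and unfolding, so those restrictions would not improve the bounds.

## 4. Paths with growing congestion.

Theorem 2 holds $K$ fixed. One might expect the saving to vanish once $K$ is of order $\log^*N$, since the iterated logarithm is then used up. In fact it persists much longer. Under (2), long paths must have small unweighted congestion, and this gives a second source of decay.

**Theorem 6.** *There is a universal constant $C$ with the following property. If $P$ is lazy and has a path system with congestion at most $K$, and $\mu_0$ satisfies (1) with $N\ge2$, then*

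$$\tau(1/4)\le C\,N\min\Big(K,\ \frac{K^2}{(\log^*N)^2}\Big).$$

**Proof.** Put $\ell=\log^*N$. If $K\ge\ell^2$, or if $N$ is below a universal constant, the bound follows from Proposition 1(b) with $k=0$ and $\theta=1$. So assume that $1\le K\le\ell^2$ and that $N$ is large.

Take $\theta=N^{-1/2}$, and use Lemma 4 with $\delta=\frac14$ and $J=\lceil2K\rceil$. By (4), $\mathbf P(|\gamma|>J\mid v_0)\le\frac14$. Hence $\mathbf P(G_t\mid v_0)\ge\frac12$ on $\{v_0\in X_t\}$.

Fix $k$ such that $S:=S_{k+2J}\ge S^*$, and put $\Delta=S_k-S$. By Lemma 4(a),

$$\sum_{t=k}^{k+J-1}\mathbf E\big[f_t(v_0)^p;\,G_t\big]\ \ge\ \tfrac38JS. \tag{9}$$

We bound separately the contributions of short and long paths to the left side.

First consider paths with $|\gamma|\le j:=\lfloor\ell/2\rfloor$. We have $\log^{(j-1)}(1/\theta)\ge\log^{(j)}N$, which exceeds a tower of $\ell-1-j$ exponentials and hence exceeds $2\ell^2$. For these paths, Lemma 3(b) gives $C_t\ge\theta\ell^2f_t(v_0)^p$ on $G_t$. By Lemma 4(c), they contribute at most $K\Delta/(\theta\ell^2)$.

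For paths with $|\gamma|>\ell/2$ we argue as in the proof of Cheeger's inequality. Put $g_r(u,v)=|f_r(u)^p-f_{r+1}(v)^p|$. On $G_t$, steepness gives

$$f_t(v_0)^p\ \le\ 2\sum_{i<|\gamma|}g_{t+i}(v_i,v_{i+1})\ \le\ \frac4\ell\,|\gamma|\sum_{i<|\gamma|}g_{t+i}(v_i,v_{i+1}).$$

By (7), these paths contribute at most $(4K/\ell)\sum_{r=k}^{k+2J-1}\int g_r\,dQ$.

To estimate this sum, let $s,s'\ge0$ with $z=\max(s,s')>0$. Taylor's theorem gives $B(s,s')\ge\frac12p\theta z^{\theta-1}(s-s')^2$, while $|s^p-s'^p|\le pz^\theta|s-s'|$. Hence

$$(s^p-s'^p)^2\le\frac4\theta\,B(s,s')\,(s^p+s'^p).$$

By Cauchy-Schwarz and (5),

$$\sum_{r=k}^{k+2J-1}\int g_r\,dQ\le\sqrt{\frac{4\Delta}\theta\cdot4JS_k}.$$

Inserting both contributions in (9) gives

$$\tfrac38JS\ \le\ \frac{K\Delta}{\theta\ell^2}+\frac{16K}\ell\sqrt{\frac{J\Delta S_k}\theta}. \tag{10}$$

Let $\lambda=10^{-4}\theta\ell^2/K^2$, so that $J\lambda\le1$. We claim that $\Delta\ge J\lambda S$. This is clear if $S_k>2S$. Otherwise, put $\xi=K^2\Delta/(\theta\ell^2JS)$. Since $K\ge1$, (10) gives $\frac38\le\xi+16\sqrt{2\xi}$. So $\xi\ge10^{-4}$, which is the claim.

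Thus $S_k\ge e^{J\lambda/2}S_{k+2J}$ whenever $S_{k+2J}\ge S^*$. Since $S_0\le e^{\theta N}$, we have $S_k<S^*$ for some

$$k\le2J+\frac{4\theta N}\lambda=2J+4\cdot10^4\,\frac{NK^2}{\ell^2}.$$

By Proposition 1(b), a further $\lceil4K\sqrt N\log(8S^*)\rceil$ steps suffice. Because $K\le\ell^2$, both this number and $2J$ are at most $N/\ell^2$ for large $N$. The result follows. ∎

**Remark.** Section 5.2 shows that Theorem 6 is sharp, up to the value of $C$, when $N$ is large and $K\ge600\log^*N$. We do not determine the exact order when $K$ tends to infinity but stays below this threshold. Since $\log^*N$ grows so slowly, these theorems describe the limits of the path method and should not be expected to improve numerical bounds.

## 5. Examples.

All three examples are irreducible reversible chains on $\mathcal X=\{0,1,2,\ldots\}$, and $Z_k$ denotes the chain started at $n$. In each case we define $\gamma_{xy}$ for $y<x$, inside $\{0,\ldots,x\}$, and let $\gamma_{yx}$ be its reversal. The paths are therefore unfolding, and the function $W$ of (3) is symmetric. We shall use the fact that, by stationarity,

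$$\mathbf P(Z_k\in A)\le\pi(A)/\pi(n). \tag{11}$$

### 5.1. A chain attaining the leading constant.

**Theorem 7.** *Let $2\le m<K$ and $L=\lfloor m\rfloor$. There is a chain, reversible with respect to $\pi(x)=2^{-x-1}$ and with holding probabilities at least $1-m/K$, which has paths of congestion $K$ and mean length at most $m$, and for which*

$$\tau_n(\epsilon)\sim\frac K{L(L+1-m)}\,\frac N{\log^{(L-1)}N},\qquad N=\log(1/\pi(n)),$$

*as $n\to\infty$, for every $0<\epsilon<1$.*

**Proof.** We choose the paths first, and then let their loads define the chain.

*The paths.* Let $J=\lceil m\rceil$ and $\alpha=m-J+1\in(0,1]$. Put

$$h_0(x)=x,\qquad h_{i+1}(x)=\lceil\log_2h_i(x)\rceil,\qquad h=h_{J-1}.$$

For $i\ge1$ we have $h_i(x)\sim(\log^{(i)}x)/\log2$. Choose $x_0$ so large that for all $x\ge x_0$,

$$2\le h_{J-1}(x)<\cdots<h_1(x)<x/2\qquad\text{and}\qquad5J^22^{-h(x)}\le\alpha.$$

For each $x\ge x_0$, binary expansion provides a set $E_x\subseteq\mathcal X$ with

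$$\pi(E_x)=\alpha-5J^22^{-h(x)}.$$

Let $y<x$. If $x<x_0$ or $y\ge x/2$, let $\gamma_{xy}$ be a single edge. Otherwise put $j=J$ if $y\in E_x$, and $j=J-1$ if not. Then let $\gamma_{xy}$ be the decreasing path of length $j$ through

$$x,\quad x-h_{j-1}(x),\quad x-h_{j-2}(x),\quad\ldots,\quad x-h_1(x),\quad y.$$

When $j=1$, this again means a single edge.

*The chain.* We claim that

$$\sum_vW(u,v)\le m\,\pi(u)\qquad\text{for all }u. \tag{12}$$

The left side counts paths which start at $u$ and paths which have $u$ as an interior point.

If $u$ is an interior point, then $u=x-h_i(x)$, where $x\ge x_0$ is the larger endpoint and $1\le i\le J-1$. Each $h_i$ is non-decreasing, and induction on $i\ge1$ gives $h_i(x+2)\le h_i(x)+1$. So $x\mapsto x-h_i(x)$ takes each value at most twice, and there are at most $2J$ such pairs $(x,i)$. Counting both directions, each pair contributes at most

$$2J\pi(x)=2J\,2^{-h_i(x)}\pi(u).$$

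The total is therefore at most $4J^22^{-h(\max(u,x_0))}\pi(u)$.

If $u\ge x_0$, the paths starting at $u$ contribute at most

$$\pi(u)\big(J-1+\pi(E_u)+2^{-u-1}\big)=\pi(u)\big(m-5J^22^{-h(u)}+2^{-u-1}\big),$$

and (12) follows. If $u<x_0$, they contribute at most $\pi(u)(1+J2^{-x_0})$. The whole sum is then at most $(1+\alpha)\pi(u)\le m\pi(u)$. This proves (12).

Now set $P(u,v)=W(u,v)/(K\pi(u))$ for $v\ne u$, and put the remaining mass on $P(u,u)$. This chain is irreducible and reversible, and its congestion is exactly $K$. By (12), it holds with probability at least $1-m/K$, and the mean length is at most $m$. Theorem 2 gives the required upper bound.

*The downward moves.* For $v<u$, only decreasing paths contribute to $W(u,v)$. Write $P(u,v)=P'(u,v)+P''(u,v)$, where $P'$ is the contribution of paths of length exactly $L$ whose first edge is $(u,v)$. Put $c=L(L+1-m)/K$.

All moves under $P'$ have size $h_{L-1}(u)$. If $m$ is an integer, their total probability is at most $L/K=c$. Otherwise $L=J-1$, and it is at most $(L/K)(1-\pi(E_u))$. In both cases it is at most $c+o(1)$ as $u\to\infty$.

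The other moves satisfy

$$\sum_{v<u}P''(u,v)(u-v)=o\big(h_{L-1}(u)\big). \tag{13}$$

To see this, consider their three possible sources.

1. An edge leaving an interior point $u=x-h_i(x)$ has size at most $h_{i-1}(x)\le2^{h_i(x)}$. For each of the at most $2J$ pairs $(x,i)$, these edges have total probability at most $(J/K)2^{-h_i(x)}$. They contribute $O(1)$.
2. The single-edge paths to points $y\ge u/2$ contribute $O(u2^{-u/2})$.
3. There remain the first edges of the paths with $j\ne L$. If $m$ is not an integer, then $j=L+1$, and these edges have size $h_L(u)=o(h_{L-1}(u))$. If $m$ is an integer, then $\alpha=1$ and $j=L-1$. These edges then have total probability $O(2^{-h_{L-1}(u)})$ and size at most $h_{L-2}(u)$, so they contribute $O(1)$.

*The lower bound.* Fix $0<\delta<\frac12$, and choose $A>0$ with $2e^{-A\delta}<1-\epsilon$. Let $\phi(u)=e^{A(n-u)/n}$. For $v<u\le2n$,

$$\frac{\phi(v)}{\phi(u)}-1\ \le\ \frac{A(u-v)}n\,e^{A(u-v)/n}.$$

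The exponential factor is $1+o(1)$ for moves under $P'$, and at most $e^{2A}$ for moves under $P''$. Upward moves decrease $\phi$. Using (13), we obtain

$$P\phi(u)\le(1+AD_n/n)\,\phi(u)\quad\text{for all }u\le2n,\qquad\text{where }D_n=(c+o(1))\,h_{L-1}(2n).$$

By (11), $\mathbf P(Z_k>2n)\le2^{-n}$. Since $\phi\le e^A$, induction on $k$ gives

$$\mathbf E\,\phi(Z_k)\le e^{AD_nk/n}\big(1+ke^A2^{-n}\big).$$

Take $k=\lfloor(1-2\delta)n/D_n\rfloor$. For large $n$, Markov's inequality gives $\mathbf P(Z_k\le\delta n)\le2e^{-A\delta}$, whereas $\pi([0,\delta n])\to1$. Hence $\tau_n(\epsilon)>k$ for large $n$.

Finally, $N=(n+1)\log2$, so $n/D_n\sim N/(c\log^{(L-1)}N)$. Letting $\delta\to0$ completes the proof. ∎

In view of (4), this shows that Theorem 2(b) cannot be improved for any parameters with $2\le m\le(1-a)K$.

### 5.2. A chain with gradually increasing step sizes.

For larger $K$, we begin each path with many small steps. These give the chain upward moves which almost cancel its downward moves.

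**Theorem 8.** *For all sufficiently large $N$ and all $K\ge600\log^*N$, there is a lazy reversible chain with paths of congestion at most $K$, and a state $n$ with $\log(1/\pi(n))\le N$, such that*

$$\tau_n(1/4)\ge10^{-6}\,N\min\Big(K,\ \frac{K^2}{(\log^*N)^2}\Big).$$

**Proof.** Let $\ell=\log^*N$. Let $b=2^r$ be the largest power of two not exceeding $\min(\ell,K/(300\ell))$, so that $b\ge2$. Put

$$q=2^{-1/b},\qquad\pi(x)=(1-q)q^x,\qquad n=\lfloor bN\rfloor.$$

Since $1-q\ge1/(2b)$, we have $\log(1/\pi(n))\le\log(2b)+N\log2\le N$ for large $N$.

*The step sizes.* We define $s_0,\ldots,s_{J-1}$, with partial sums $d_i=s_0+\cdots+s_{i-1}$, in three stages.

1. For $j=0,\ldots,r$ in turn, take $4b/2^j$ steps of size $2^j$. This brings the partial sum to $bz_0$, where $z_0=4(r+1)\ge8$.
2. Put $z_{t+1}=2^{z_t/2}$. Take steps which bring the partial sum to $bz_1,bz_2,\ldots$, stopping at the first $z_T\ge N$.
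3. Take one last step, of size $s_{J-1}=\infty$.

The $z_t$ are increasing even integers. We have $z_1\ge16$, and $z_{t+1}/4\ge e^{z_t/4}$ for $t\ge1$. So $T\le\ell+1$, and

$$J\le8b+\ell+2\le10\ell.$$

The $j$-th group of steps in the first stage starts with $q^{d_i}=16^{-j}$. Therefore

$$\sum_{i<J}q^{d_i}\le\sum_{j\ge0}4b\,32^{-j}+\sum_t2^{-z_t}\le5b. \tag{14}$$

Telescoping within each group also gives

$$\sum_{i<J-1}q^{d_i}(1-q^{s_i})\,s_i\le\sum_{j\ge0}8^{-j}+b\sum_t2^{-z_t/2}\le\frac87+\frac1{2b}\le2. \tag{15}$$

*The chain.* For $v<u$, set

$$Q(u,v)=Q(v,u)=\frac JK\,\pi(u)\sum_{i<J}q^{d_i}\Big(\mathbf 1(u-v=s_i)+\pi(v)\,\mathbf 1(u-v\le s_i)\Big),$$

and let $P(u,v)=Q(u,v)/\pi(u)$ for all $v\ne u$. Each index $i$ thus supplies the following moves from $u$:

- a move down by $s_i$, with probability $(J/K)q^{d_i}$, if $s_i\le u$;
- a move up by $s_i$, with probability $(J/K)q^{d_i+s_i}$, if $s_i<\infty$;
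- a move to each $v$ with $0<|u-v|\le s_i$, with probability $(J/K)q^{d_i}\pi(v)$.

By (14), the total probability of moving is at most $15bJ/K\le\frac12$. We put the rest on $P(u,u)$, so that the chain is lazy.

*The paths.* For $y<x$, let $\gamma_{xy}$ visit in order those points $x-d_i$, $0\le i<J$, which exceed $y$, and then go to $y$. Its length is at most $J$.

Suppose $(u,v)$ is the edge leaving $x-d_i$. Then $\pi(x)=\pi(u)q^{d_i}$. If this is not the last edge, then $u-v=s_i$. If it is the last edge, then $y=v$ and $u-v\le s_i$. Summing over $i$ and $y$ gives $W(u,v)\le KQ(u,v)$.

*The lower bound.* Any $s$ consecutive states have total mass at most $1-q^s$. So each index $i<J-1$ contributes at most $2(J/K)q^{d_i}(1-q^{s_i})s_i$ to the net downward drift. The last index contributes at most $(J/K)2^{-N}u$ at the state $u$. By (15),

$$\mathbf E[Z_k-Z_{k+1}]\le\frac{10\ell}K\big(4+2^{-N}\mathbf EZ_k\big).$$

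By (11), for large $N$,

$$\mathbf E(Z_k-n)_+\le\sum_{j\ge1}jq^j\le4b^2\le n/100.$$

In particular $2^{-N}\mathbf EZ_k\le2$, so the mean drift is at most $60\ell/K$ per step.

At time $k=\lfloor nK/(600\ell)\rfloor$ we therefore have $\mathbf E(n-Z_k)_+\le0.11\,n$. Hence $\mathbf P(Z_k\le n/2)\le0.22$, whereas $\pi([0,n/2])\ge\frac12$. It follows that $\tau_n(1/4)\ge nK/(600\ell)$. The stated bound follows from $n\ge bN/2$ and $b\ge\frac12\min(\ell,K/(300\ell))$. ∎

**Remark.** The same lower bound holds for finite chains, with congestion at most $2K$. Restrict the chain to $\mathcal X_d=\{0,\ldots,d\}$ by rejecting moves which leave this set. Since the paths are unfolding, the congestion becomes at most $K/\pi(\mathcal X_d)$. By Rosenthal (1996, Proposition 2), the distance to stationarity at any fixed time converges, as $d\to\infty$, to that of the infinite chain. So any sufficiently large $d$ will do.

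### 5.3. A Metropolis chain with finite $\kappa$.

The other two constants considered by Rosenthal are

$$\eta=\sup_e\frac1{Q(e)}\sum_{\gamma_{xy}\ni e}\pi(x)\pi(y),\qquad\kappa=\sup_e\sum_{\gamma_{xy}\ni e}|\gamma_{xy}|_Q\,\pi(x)\pi(y),$$

where $|\gamma|_Q=\sum_{e\in\gamma}1/Q(e)$. Clearly $\eta\le\kappa$. Neither constant has an analogue of Corollary 5.

**Proposition 9.** *Let $\pi(x)=2^{-x-1}$, and consider the lazy Metropolis chain*

$$P(u,v)=2^{-|u-v|-2}\min\big(1,\pi(v)/\pi(u)\big),\qquad v\ne u.$$

*It has unfolding paths with $\eta\le\kappa<\infty$, but $\tau_n(1/4)\ge n/2$ for all large $n$.*

**Proof.** For $v<u$ we have $1/Q(u,v)=2^{2u-v+3}$. Let $T_i=i(i+1)/2$. For $x\ge1$, let $j$ be the least integer with $2T_j\ge x$, and put $v(x)=x-T_j$. Then

$$0\le T_{j-2}\le v(x)\le T_j\qquad\text{and}\qquad v(x)\le x/2. \tag{16}$$

For $y<x$, let $\gamma_{xy}$ run through $x,x-T_1,\ldots,x-T_j$, and then take a closing edge to $y$. If it meets $y$ earlier, it stops there.

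For the $i$-th edge of the initial part, $1/Q=2^{x+3+i-T_{i-1}}$, and these terms sum to $O(2^x)$. For the closing edge, (16) gives $1/Q\le8(2^x+4^y)$. So for a universal constant $C$,

$$\sum_{y<x}|\gamma_{xy}|_Q\,\pi(x)\pi(y)\le C\sum_{y<x}\big(2^{-y}+2^{y-x}\big)\le3C.$$

It remains to bound the number of larger endpoints $x$ whose paths use a given edge. The edge lies in the initial part for at most one $x$, since its size determines $i$ and its upper end then determines $x$. It is a closing edge only if $v(x)$ is one of its two ends. By (16), each value of $v(x)$ allows at most three values of $j$, and hence of $x$. So at most seven values of $x$ are involved, and $\kappa<\infty$.

Finally, $\mathbf E(Z_k-Z_{k+1})_+\le\sum_{i\ge1}i2^{-i-2}=\frac12$. For $k\le n/2$, Markov's inequality therefore gives $\mathbf P(Z_k\le n/2)\le\frac12$. Since $\pi([0,n/2])\to1$, the lower bound follows. ∎

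By Corollary 5, no path system for this chain, random or not, has finite $K$.
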